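# Sharp Angle Thresholds for Projections and Intersections of Nested Affine Spaces Defined by Causal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nested affine spaces obtained by truncating a bounded causal linear equation with finite dimensional stages, together with an orthogonal projection which acts stage by stage. Schochetman, Smith and Tsui showed that projection and intersection commute if certain angles $\theta_j$ stay away from zero. We determine how fast these angles may tend to zero. For surjective constraint operators with any prescribed rate of fading memory, we give a series test under which projection and intersection commute up to closure, and we construct a counterexample for every rate which fails the test. For surjective staircase constraints, the test is $\sum_j j\sup_{i\ge j}\sin^2\theta_i=\infty$. If the projected feasible region is also closed, then every subexponential rate is admissible, and we find the exact critical base in the staircase case. A third sharp test holds for stationary surjective constraints with polynomially fading memory. Without surjectivity, or without fading memory, no rate of decay is admissible. These results yield sharp angle conditions for the convergence of finite horizon approximations to positive semi-definite quadratic programs whose cost is stagewise and strictly positive definite off its kernel.

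## 1 Introduction and Problem Formulation

Let $H=\oplus_{t\ge1}X_t$ and $G=\oplus_{t\ge1}Y_t$ be Hilbert sums of finite dimensional real spaces, called *stages*. Let $H_j$ and $G_j$ be the sums of the first $j$ stages, with orthogonal projections $D_j$ and $E_j$. Let $A:H\to G$ be a bounded operator, $K$ a closed subspace of $H$, and $P$ the orthogonal projection onto $K^\perp$.

• Assume that $A$ is *causal*, i.e., $E_jA=E_jAD_j$ for all $j$.

• Assume that $K=\oplus_tK_t$, where $K_t\subseteq X_t$.

We call $(A,K)$ a *system*. Put $N=\ker A$ and $N_j=\ker E_jA$. For $b=Az$, the solution sets of $Ax=b$ and of its first $j$ stages are
$$F=N+z,\qquad F_j=N_j+z.$$
The $F_j$ decrease to $F$. Each $P(F_j)$ is closed, because $N_j$ has finite codimension. We say that the system has a *gap* if
$$\overline{P(F)}\ \ne\ \cap_{j=1}^\infty P(F_j).$$
This property does not depend on $z$. As section 3 shows, a gap is precisely what prevents finite horizon approximations from converging.

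The setting is that of [13, section 3], except that we do not require $A(H_j)\subseteq G_j$. Together with causality, that requirement would decouple the stages.

For closed subspaces $U,V$, let $c(U,V)$ be the cosine of their angle, i.e., the supremum of $|\langle u,v\rangle|$ over the unit balls of $U\ominus(U\cap V)$ and $V\ominus(U\cap V)$. The sine $s(U,V)=\sqrt{1-c(U,V)^2}$ is then the largest $s\le1$ such that
$$\operatorname{dist}(v,U)\ \ge\ s\operatorname{dist}(v,U\cap V),\qquad\forall v\in V.\tag{1}$$
Write $s_j=s(K,N_j)>0$. By [13, Theorem 2.12], this number can be computed in the finite dimensional space $H_j$. The following facts are known.

**Theorem 1.1**

*(i) [6, 13] $P(F)$ is closed if and only if $K+N$ is closed, if and only if $s(K,N)>0$.*

*(ii) [6] $s(U,V)=s(U^\perp,V^\perp)$.*

*(iii) [13, Theorem 2.7 and Remark 2.3] If $\limsup_j s_j>0$, then $P(F)=\cap_jP(F_j)$.*

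Thus a gap forces $s_j\to0$. We ask how fast it forces $s_j$ to decay or, equivalently, how far the hypothesis of (iii) can be weakened. The answer depends on
$$m_A(n)=\sup_j\|(I-E_{j+n})AD_j\|,\qquad n\ge0,$$
which measures the influence of a decision on constraints more than $n$ stages later. The same definition applies to any operator between spaces divided into stages.

We say that $A$ has *fading memory* if $m_A(n)\to0$, and is *staircase* if $m_A(1)=0$. A *profile* is a non-increasing sequence $\omega=(\omega_n)_{n\ge0}$ with $\omega_0=1$ and $\omega_n\to0$. We say that $A$ *has memory $\omega$* if $m_A(n)\le C\omega_n$ for some $C$ and all $n$. Set
$$\Lambda_0=0,\qquad \Lambda_j=\frac{j}{\omega_0+\dots+\omega_{j-1}}.$$
A system is *stationary* if $X_t,Y_t,K_t$ do not depend on $t$ and the blocks $A_{tr}$ depend only on $t-r$. For a bounded sequence $(a_j)$, write $\bar a_j=\sup_{i\ge j}a_i$.

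In section 2, we prove that each condition below excludes a gap in the corresponding class, provided $A$ is onto.

| Class of systems with $A$ onto | Condition | Theorem |
|---|---|---|
| Memory $\omega$ | $\sum_j\bar s_j^{\,2}(\Lambda_j^2-\Lambda_{j-1}^2)=\infty$ | 2.5 |
| Fading memory, $K+N$ closed | $\limsup_j s_j^{1/j}=1$ | 2.7 |
| Stationary, $m_A(n)=O(n^{-\alpha})$, $\alpha>0$ | $\sum_j 1/(j\log(2/\bar s_j))=\infty$ | 2.9 |

Each condition is sharp in the following sense. Call $(a_j)$ a *test sequence* if $0<a_j\le1/2$ for all $j$. For every test sequence which fails the condition, we construct a system in the class which has a gap and satisfies $s_j\ge a_j$ for all $j$. No further regularity is required of $(a_j)$ or $\omega$. Theorem 2.10 shows that, without surjectivity or without fading memory, no lower bound tending to zero can replace the hypothesis of Theorem 1.1(iii).

Some earlier work is closely related. For $A$ onto, the absence of a gap is the "kernel approximability" of Du and Du [7] for the operator $(I-P)A^*$. Their convergence criterion takes this property as a hypothesis, together with a uniform bound on a different angle. For banded Toeplitz operators of non-zero index, exponentially small singular values of finite sections are known as the splitting phenomenon [2, section 9.2]. Theorem 2.7(i) requires no bandedness, Toeplitz structure or Fredholm property.

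Our stationary results rest on function theory. The logarithmic series corresponds to the criterion of Ahern [1] and Shapiro [14] for measures on Carleson sets. Ransford [11] showed that singular inner functions can decay arbitrarily slowly, and in [12] related their decay to negative powers of contractions. We know of no earlier version of the three thresholds above.

In section 3, we apply the results to quadratic programming and optimal control.

## 2 Main Results

Throughout, $T=A(I-P)$, and $T_j:H_j\to G_j$ is the restriction of $E_jT$. The operator $T$ is causal and $m_T\le m_A$. For an operator $B$, let
$$\gamma(B)=\inf\{\|Bx\|:x\perp\ker B,\ \|x\|=1\}.$$
Recall that $\gamma(B)=\gamma(B^*)$, and that $\gamma(B)>0$ exactly when $B$ has closed range. The letters $c,C$ denote positive constants which may change from line to line. Put
$$W=K^\perp\cap N^\perp,\qquad W_j=K^\perp\cap N_j^\perp.$$

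**Lemma 2.1** *(i) There is a gap if and only if $\cup_jW_j$ is not dense in $W$.*

*(ii) $s_j$ is the largest $s\le1$ such that $\|T^*u\|\ge s\operatorname{dist}(A^*u,W_j)$ for all $u\in G_j$.*

*(iii) If $A$ is onto and there is a gap, then there exist $y\in\ker T^*$ and $\delta>0$ such that, for every $j$,*
$$\bar s_j\le2\|T^*u\|\qquad\text{whenever }u\in G_j\text{ and }\|u-y\|\le\delta.$$

*(iv) If $A$ is onto, then $\gamma(T)\ge\gamma(A)s(K,N)$ and $\gamma(T_j)\ge\gamma(A)s_j$.*

**Proof** (i) The orthogonal complements of $P(N)$ and $P(N_j)$ in $K^\perp$ are $W$ and $W_j$.

(ii) Apply (1) to $K^\perp$ and $N_j^\perp=A^*(G_j)$, and use Theorem 1.1(ii).

(iii) Choose a unit vector $w\in W$ orthogonal to all $W_i$. Since $A^*$ has closed range, $w=A^*y$ for some $y$, and $T^*y=(I-P)w=0$. Put $\delta=1/(2\|A\|)$. For $u$ as stated and $i\ge j$, we have $\operatorname{dist}(A^*u,W_i)\ge\langle A^*u,w\rangle\ge1/2$. Now use (ii).

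(iv) Since $A^*$ is bounded below by $\gamma(A)$, we have $\gamma(E_jA)\ge\gamma(A)$. For $x\in K$, (1) gives
$$\|E_jAx\|\ge\gamma(A)\operatorname{dist}(x,N_j)\ge\gamma(A)s_j\operatorname{dist}(x,K\cap N_j).$$
This is the second inequality. The first is proved in the same way. QED

Most of our examples come from the next lemma.

**Lemma 2.2** *Let $(a_j)$ be a test sequence. Let $B$ be a bounded lower triangular operator on $\ell^2$ whose leading $j\times j$ sections $B_j$ are invertible. Suppose that*
$$\ker B^*\ne\{0\},\qquad\sup_ja_j\|B_j^{-1}\|<\infty.$$
*Then, for large $\tau$, the system*
$$H=\ell^2\oplus\ell^2,\quad G=\ell^2,\quad A(x,u)=\tau Bx+u,\quad K=\ell^2\oplus\{0\},$$
*with $(x_t,u_t)$ in stage $t$, has a gap and satisfies $s_j\ge a_j$ for all $j$. Moreover, $A$ is onto, $m_A=\tau m_B$, and $K+N$ is closed if $B$ has closed range.*

**Proof** We have $P(N_j)=K^\perp$, whereas $P(N)=\{0\}\oplus\operatorname{ran}B$ is not dense in $K^\perp$. Since $W_j=\{0\}$, Lemma 2.1(ii) gives $s_j=\sigma_j/\sqrt{1+\sigma_j^2}$, where $\sigma_j=\tau/\|B_j^{-1}\|$. Choose $\tau$ so that $\sigma_j\ge2a_j$ for all $j$. Then $s_j\ge a_j$. The other assertions are immediate. QED

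Now fix a profile $\omega$. The sequence $\Lambda_j$ is non-decreasing and unbounded, $\Lambda_j/j$ is non-increasing, and $\omega_j\le1/\Lambda_j$. Define
$$n_k=\min\{n:\Lambda_n\ge4^k\},\qquad k\ge0.$$

**Lemma 2.3** *We have $4^k\le\Lambda_{n_k}<2\cdot4^k$ and $n_{k+1}>2n_k$. For a bounded positive sequence $(a_j)$, the condition*
$$\sum_j\bar a_j^{\,2}(\Lambda_j^2-\Lambda_{j-1}^2)<\infty\tag{2}$$
*holds if and only if $(4^k\bar a_{n_k})_k\in\ell^2$.*

**Proof** The first assertions follow from $\Lambda_1=1$, $\Lambda_n\le2\Lambda_{n-1}$ for $n\ge2$, and $\Lambda_{2n}\le2\Lambda_n$. They imply that $\Lambda_{n_{k+1}}^2-\Lambda_{n_k}^2$ lies between $12\cdot16^k$ and $64\cdot16^k$. Group the terms with $n_k<j\le n_{k+1}$ and use the monotonicity of $\bar a_j$. QED

We shall apply Lemma 2.1(iii) to tapered truncations of $y$. Such truncations are a familiar tool for banded matrices; compare [4]. Let $\chi_n(t)$ equal $1$ for $t\le n$, equal $0$ for $t\ge2n$, and be linear in between. It acts on $H$ and $G$ by multiplying stage $t$ by $\chi_n(t)$.

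**Lemma 2.4** *Suppose $m_T(r)\le C_0\omega_r$ for all $r$, and let $Z=\chi_nT-T\chi_n$. Then $E_nZ=0$ and*
$$\|(I-E_l)Z\|\le132\,C_0/\Lambda_l,\qquad\forall l\ge n.$$

**Proof** Causality gives $E_nZ=0$. If $l\ge4n$, then $(I-E_l)Z=-(I-E_l)TD_{2n}\chi_n$, whose norm is at most
$$C_0\omega_{l-2n}\le C_0/\Lambda_{l-2n}\le2C_0/\Lambda_l.\tag{3}$$

For $i\ge0$, divide the positive integers into consecutive intervals of length $2^i$. Let $T^{(i)}$ retain those blocks $T_{tr}$ for which $t$ and $r$ lie in equal or adjacent intervals. Since $T^{(0)}$ is block bidiagonal, its commutator with $\chi_n$ has norm at most $C_0/n$.

The difference $T^{(i+1)}-T^{(i)}$ consists of submatrices of $T$ joining intervals of length $2^i$ whose positions differ by 2 or 3. For each of these two values, the submatrices form an orthogonal direct sum. Each submatrix has norm at most $m_T(2^i)$, and on its two intervals $\chi_n$ is within $2^{i+1}/n$ of a constant. Hence the commutator of $T^{(i+1)}-T^{(i)}$ with $\chi_n$ has norm at most $8C_02^i\omega_{2^i}/n$.

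Choose $p$ with $2n\le2^p<4n$. Then $E_{4n}T=E_{4n}T^{(p)}$, so the monotonicity of $\omega$ gives
$$\|E_{4n}Z\|\le\frac{C_0}n\Big(1+8\sum_{i<p}2^i\omega_{2^i}\Big)\le\frac{16C_0}n\sum_{r<2n}\omega_r\le\frac{32C_0}{\Lambda_n}.$$
By (3) with $l=4n$, it follows that $\|Z\|\le33C_0/\Lambda_n$. For $n\le l\le4n$, use $\Lambda_l\le4\Lambda_n$. QED

We can now determine the threshold for every profile.

**Theorem 2.5** *Let $\omega$ be a profile.*

*(i) If $A$ is onto and has memory $\omega$, and there is a gap, then $\sum_j\bar s_j^{\,2}(\Lambda_j^2-\Lambda_{j-1}^2)<\infty$.*

*(ii) For every test sequence satisfying (2), there is a system with a gap such that $A$ is onto, $A$ has memory $\omega$, and $s_j\ge a_j$ for all $j$.*

**Proof** (i) Take $y$ and $\delta$ from Lemma 2.1(iii). The numbers $\eta_l=\|(E_{n_{l+1}}-E_{n_l})y\|$ are square summable. For large $k$, the vector $u=\chi_{n_k}y$ belongs to $G_{n_{k+1}}$ and is within $\delta$ of $y$. Since $T^*y=0$, we have $T^*u=Z^*y$, with $Z$ as in Lemma 2.4 for $n=n_k$. Therefore
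$$4^k\bar s_{n_{k+1}}\le2\cdot4^k\sum_{l\ge k}\|(I-E_{n_l})Z\|\,\eta_l\le C\sum_{l\ge k}4^{k-l}\eta_l.$$
The right side is the convolution of an $\ell^1$ sequence with an $\ell^2$ sequence. Apply Lemma 2.3.

(ii) We construct an operator $B$ for Lemma 2.2, using one block for each scale $n_k$.

*The weights.* Let $\delta_0=1$ and $\delta_k=4^k\bar a_{n_{k-1}}$ for $k\ge1$. Put $\varepsilon_k=\sum_{l\ge0}2^{-|k-l|}\delta_l$. By Lemma 2.3,
$$\varepsilon\in\ell^2,\qquad\varepsilon_k\ge\delta_k,\qquad\beta_k:=\varepsilon_k/\varepsilon_{k+1}\in[1/2,2].$$
In particular, $L_k=4^k/\varepsilon_k$ satisfies $L_{k+1}\ge2L_k$.

*The blocks.* Let $S_k$ be the $n_k\times n_k$ lower triangular Toeplitz matrix with symbol
$$(1-z)\sum_{i\ge0}\omega_iz^i=1-\sum_{i\ge1}(\omega_{i-1}-\omega_i)z^i.$$
The reciprocal of this series has coefficients $u_i\ge0$, and $\sum_{i\le l}u_i\omega_{l-i}=1$ for every $l$. Summing over $l<2n$ gives $(\sum_{i<n}u_i)(\sum_{i<n}\omega_i)\le2n$, a standard renewal estimate (compare [8]). Hence
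$$\|S_k^{-1}\|\le2\Lambda_{n_k}\le4\varepsilon_kL_k.\tag{4}$$
Let $e_k=n_k^{-1/2}(1,\dots,1)$. Then $S_ke_k=n_k^{-1/2}(\omega_0,\dots,\omega_{n_k-1})$, and $S_k^*e_k$ is the same vector in reverse order. Thus $\langle S_ke_k,e_k\rangle=1/\Lambda_{n_k}$.

*The operator.* Divide the positive integers into consecutive intervals $I_0,I_1,\dots$, where $I_k$ has length $1+n_k$. Write the part of $y\in\ell^2$ on $I_k$ as $(h_k,y_k)\in\mathbb R\oplus\mathbb R^{n_k}$. Define the part of $B^*y$ on $I_k$ to be $(p_k,r_k)$, where
$$p_k=\langle S_ke_k,\ h_ke_k-y_k\rangle,\qquad r_k=S_k^*(y_k-\beta_kh_{k+1}e_k).\tag{5}$$
Then $B$ is lower triangular, with diagonal entries in $(0,1]$. The vector given by $h_k=\varepsilon_k$, $y_k=\varepsilon_ke_k$ is square summable and is annihilated by $B^*$.

*The memory.* The strictly lower triangular part of $B$ is the sum of three orthogonal direct sums. They are formed from the off-diagonal parts of the $S_k$, the columns $-S_ke_k$, and the rows $-\beta_k(S_k^*e_k)^\top$. In these columns and rows, the entry containing $\omega_i$ lies on subdiagonal $i+1$. Beyond subdiagonal $n$, the three parts therefore have norms at most
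$$\sum_{i>n}(\omega_{i-1}-\omega_i)=\omega_n,\qquad\omega_n,\qquad2\omega_n.$$
Hence $B$ is bounded and $m_B(n)\le4\omega_n$.

*The sections.* Let $j\in I_m$, let $y$ be supported in $[1,j]$, and put $\rho=\|B^*y\|=\|B_j^*y\|$. Set $f_k=h_k/\varepsilon_k$, so that $f_{m+1}=0$. Adding $\langle e_k,r_k\rangle$ to $p_k$ eliminates $y_k$ from (5):
$$p_k+\langle e_k,r_k\rangle=\varepsilon_k(f_k-f_{k+1})/\Lambda_{n_k}.$$
Thus $|f_k-f_{k+1}|\le2\sqrt2L_k\rho$. Summing, we get $|f_k|\le6L_m\rho$ for $k\le m$. Also $y_k=\varepsilon_kf_{k+1}e_k+(S_k^*)^{-1}r_k$, so (4) gives $\|y_k\|\le10\varepsilon_kL_m\rho$ for $k\le m$. Consequently,
$$\|B_j^{-1}\|\le12\|\varepsilon\|L_m.$$
If $m\ge1$, then $j>n_{m-1}$, so $a_j\le4^{-m}\delta_m\le1/L_m$. The inequality $a_j\le1/L_m$ also holds for $m=0$. Hence $a_j\|B_j^{-1}\|\le12\|\varepsilon\|$, and Lemma 2.2 applies. QED

**Corollary 2.6** *For $A$ onto, each of the following excludes a gap, and each series condition is sharp for its class.*

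*(i) $A$ is staircase, or has memory $\omega$ with $\sum_n\omega_n<\infty$, and $\sum_jj\,\bar s_j^{\,2}=\infty$.*

*(ii) $m_A(n)=O(1/n)$ and $\sum_{j\ge2}j(\log j)^{-2}\bar s_j^{\,2}=\infty$.*

*(iii) $m_A(n)=O(n^{-\alpha})$, where $0<\alpha<1$, and $\sum_jj^{2\alpha-1}\bar s_j^{\,2}=\infty$.*

**Proof** Staircase operators correspond to $\omega=(1,0,0,\dots)$. In the three cases, $\Lambda_j$ has order $j$, $j/\log j$ and $j^\alpha$. Since $\bar a_j$ is monotone, summation by parts shows that (2) depends only on the order of $\Lambda_j$. QED

For example, in the surjective staircase case a lower bound on $s_j$ of order $j^{-1}(\log j)^{-1/2}$ excludes a gap. A bound of order $j^{-1}(\log j)^{-1/2-\epsilon}$ does not.

We turn to the case where $K+N$ is closed, which is a standing assumption in [13, section 3]. Here the threshold is exponential, however slowly the memory fades.

**Theorem 2.7** *(i) Suppose $A$ is onto and has fading memory, and $K+N$ is closed. If there is a gap, then $s_j=O(q^j)$ for some $q<1$.*

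*(ii) Let $0<\sigma\le1\le\kappa$, with $\sigma<\kappa$. Suppose $A$ is onto and staircase, $\|A\|\le\kappa\gamma(A)$, and $s(K,N)\ge\sigma$. If there is a gap, then $s_j=O(q^j)$ for*
$$q=\frac{\kappa-\sigma}{\kappa+\sigma}.$$

*(iii) For $\sigma,\kappa,q$ as in (ii) and every test sequence with $a_j=O(q^j)$, some system satisfying the hypotheses of (ii) has a gap and satisfies $s_j\ge a_j$ for all $j$.*

**Proof** In (i) and (ii), take $y$ and $\delta$ from Lemma 2.1(iii), and fix $i$ with $\|y-E_iy\|\le\delta/2$. By Lemma 2.1(iv), $\gamma(T)>0$. The spectrum of $J=TT^*$ lies in $\{0\}\cup[\gamma(T)^2,\|T\|^2]$.

(i) Let $V=\varphi(J)T$, where $\varphi(0)=0$ and $\varphi(\lambda)=1/\lambda$ otherwise. Then $I-VT^*$ is the orthogonal projection onto $\ker T^*$.

Fading memory is preserved by sums and norm limits. It is preserved by products, since
$$m_{BB'}(2n)\le m_B(n)\|B'\|+\|B\|m_{B'}(n).$$
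Causality gives $m_{T^*}=0$. Approximating $\varphi$ by polynomials on the spectrum of $J$, we conclude that $V$ has fading memory. Choose $L\ge1$ with $m_V(L)\|T\|\le1/2$.

We now alternately truncate and project. Put $y^0=y$, and
$$u^n=E_{i+nL}\,y^n,\qquad y^{n+1}=(I-VT^*)u^n,\qquad\eta_n=\|y^n-u^n\|.$$
Since $y^n\in\ker T^*$, we have $\|T^*u^n\|\le\|T\|\eta_n$ and $\|y^{n+1}-y^n\|\le\eta_n$. By causality, $T^*u^n\in H_{i+nL}$. Therefore
$$\eta_{n+1}=\|(I-E_{i+(n+1)L})VT^*u^n\|\le m_V(L)\|T\|\eta_n\le\eta_n/2.$$
It follows that $\|u^n-y\|\le\eta_0+\dots+\eta_n\le\delta$. Lemma 2.1(iii) now gives $\bar s_{i+nL}\le2^{-n}\delta\|T\|$.

(ii) We use Chebyshev polynomials, following Demko, Moss and Smith [5]. Scale $A$ so that $\gamma(A)=1$. The non-zero spectrum of $J$ then lies in $[\sigma^2,\kappa^2]$. The Chebyshev polynomial $\pi_n$ of degree $n$ for this interval, normalized by $\pi_n(0)=1$, satisfies $|\pi_n|\le\min(1,2q^n)$ there.

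Since $J(G_j)\subseteq G_{j+1}$, the vector $u=\pi_n(J)E_iy$ lies in $G_{i+n}$. Moreover,
$$\|u-y\|=\|\pi_n(J)(E_iy-y)\|\le\delta,\qquad\|T^*u\|=\|J^{1/2}u\|\le2\kappa q^n\|y\|.$$
Apply Lemma 2.1(iii).

(iii) For $y=(y_t)_{t\ge1}\in G=\ell^2$, put $y_0=0$ and $y^\pm_t=(y_t\pm y_{t+1})/2$ for $t\ge0$. Then $\langle y^+,y^-\rangle=0$ and $\|y^+\|^2+\|y^-\|^2=\|y\|^2$.

Let $H$ consist of the square summable sequences $(x_t,u_t)_{t\ge0}$, and define
$$A^*y=\big(\kappa y^--\sigma y^+,\ \sqrt{1-\sigma^2}\,y^+\big),\qquad K=\{(x,u):u=0,\ x_0=0\}.$$
Assign the coordinates with index $t$ to stage $d+t$, where $d\ge1$ will be chosen below. Stages with no coordinates are zero. Then $A$ is staircase, and
$$\|A^*y\|^2=\kappa^2\|y^-\|^2+\|y^+\|^2.$$
Hence $A$ is onto, $\gamma(A)\ge1$ and $\|A\|\le\kappa$.

The coordinates of $T^*y$ in $K$ are $\frac{\kappa+\sigma}2(qy_t-y_{t+1})$, $t\ge1$. Thus $g=(q^t)_{t\ge1}$ satisfies $0\ne A^*g\in W$. Subtracting a multiple of $g$ from $y$ changes neither $T^*y$ nor $\operatorname{dist}(A^*y,W)$, and lets us assume $y_1=0$. In that case,
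$$\|T^*y\|^2=\kappa^2\|y^-\|^2+\sigma^2\|y^+\|^2\ge\sigma^2\|A^*y\|^2.$$
By (1) and Theorem 1.1(ii), $s(K,N)\ge\sigma$.

If $y$ is supported in $[1,n]$, back substitution gives
$$\|y\|\le\frac2{\kappa+\sigma}\sum_{l=1}^nq^{-l}\,\|T^*y\|\le\frac{q^{-n}}\sigma\|T^*y\|.$$
So every $W_j$ is zero, there is a gap, and $s_{d+n}\ge\sigma q^n/\kappa$. For $j\le d$, we have $s_j=1$. Finally, choose $d$ so large that $a_j\le(\sigma/\kappa)q^{j-d}$ for all $j$. QED

Every $q\in(0,1)$ occurs in (iii), so (i) is sharp as well. The next example shows that the new conditions cover systems to which Theorem 1.1(iii) does not apply.

**Example 2.8** Let $0<\epsilon_t\le1$. Take scalar variables $x_t,u_t,v_t$ in stage $t$, with $x_0=0$, and set
$$A(x,u,v)_t=(\epsilon_tx_t+u_t,\ x_{t-1}+v_t),\qquad K=\{u=v=0\}.$$
Then $A$ is onto and staircase. The subspaces split orthogonally over the coordinate $v_1$ and the triples $(x_t,u_t,v_{t+1})$. Hence (1) gives $s(K,N)\ge1/\sqrt2$ and $s_j=\epsilon_j/\sqrt{1+\epsilon_j^2}$. For $\epsilon_j=e^{-\sqrt j}$, Theorem 2.7 excludes a gap although $s_j\to0$.

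The examples in Theorem 2.5 vary with time. For stationary systems with polynomially fading memory, much faster decay is admissible, even if $K+N$ is not closed.

We use the canonical factorization of bounded analytic functions [9]. We also use the Beurling–Lax theorem [10]: every non-zero closed shift invariant subspace of the Hardy space $H^2(\mathbb C^m)$ equals $UH^2(\mathbb C^p)$, where $p\le m$ and $U$ is *inner*, i.e., bounded, analytic, and isometric almost everywhere on the unit circle. The passage from an inner matrix to its determinant below is as in [12]. The smoothing in part (ii) follows the idea of Carleson [3] and Taylor and Williams [16].

**Theorem 2.9** *Let $\alpha>0$.*

*(i) If a stationary system has a gap, $A$ is onto, and $m_A(n)=O(n^{-\alpha})$, then*
$$\sum_j\frac1{j\log(2/\bar s_j)}<\infty.$$

*(ii) For every test sequence with $\sum_j1/(j\log(2/\bar a_j))<\infty$, there is such a system with a gap and with $s_j\ge a_j$ for all $j$.*

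**Proof** (i) We may assume $\alpha<1$. After complexification, $T$ is multiplication by a bounded analytic matrix function $f$ between vector valued Hardy spaces, and $E_j$ is truncation modulo $z^j$. A subscript $j$ on a matrix function denotes multiplication modulo $z^j$. By Lemma 2.1(iii), $T\ne0$. Let $r\ge1$ be the maximal rank of $f(z)$, and let $\Delta\not\equiv0$ be an $r\times r$ minor of $f$.

*Regularity.* The decomposition in Lemma 2.4 now converges in norm. For $|\zeta|=1$, estimate its commutators with multiplication by $\zeta^t$, in place of $\chi_n(t)$. This gives
$$\|f(\zeta\,\cdot)-f\|_\infty\le C\sum_{i\ge0}2^{-i\alpha}\min(1,2^i|\zeta-1|)\le C|\zeta-1|^\alpha.$$
So $\Delta$ is continuous on the closed disc and Hölder continuous on the circle.

*Factorization.* Let $\mathcal M=\overline{\operatorname{ran}T}$. Let $\mathcal M'$ consist of those $b\in H^2$ for which all minors of order $r+1$ of the augmented matrix $[f\ \ b]$ vanish identically. Both are closed shift invariant subspaces, and Cramer's rule gives $\Delta\mathcal M'\subseteq\mathcal M\subseteq\mathcal M'$. Two applications of the Beurling–Lax theorem give inner functions $U,\Theta$ with
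$$\mathcal M'=UH^2(\mathbb C^p),\qquad\mathcal M=U\Theta H^2.$$

The inclusion $\Delta\mathcal M'\subseteq\mathcal M$ yields $\Delta I=\Theta\Psi$, with $\Psi$ bounded and analytic. Thus $\Theta$ is a $p\times p$ matrix, and the inner function $\vartheta=\det\Theta$ divides $\Delta^p$. Likewise $f=U\Theta g$, where $\|g\|_\infty=\|T\|$ and multiplication by $g$ has dense range.

If $U(0)v=0$, then $Uv/z\in\mathcal M'$, so $v/z\in H^2$ and $v=0$. Therefore, in $T_j=U_j\Theta_jg_j$, the factor $U_j$ is an injective contraction and $g_j$ is onto. Hence $T_j$ and $\Theta_j$ have equal rank. Comparing their smallest non-zero singular values and using Lemma 2.1(iv), we obtain
$$s_j\le C\gamma(\Theta_j).\tag{6}$$

*The function $\vartheta$ is not a monomial.* Let $d\ge0$ be its order of vanishing at $0$. Choose $\xi\in\cap_jP(N_j)\setminus\overline{P(N)}$, and put $b=A\xi$. Then $E_jb\in\operatorname{ran}T_j$ for all $j$. However, $b\notin\mathcal M$, because
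$$\operatorname{dist}(b,A(K))\ge\gamma(A)\operatorname{dist}(\xi,K+N)>0.$$
The minors of order $r+1$ of $[f\ \ b]$ vanish to infinite order at $0$, so $b=Ub'$ for some $b'\in H^2$. Since $U_j$ is injective, $b'\in\Theta H^2+z^jH^2$ for every $j$. If $\vartheta$ were a constant multiple of $z^d$, the identity $\Theta\operatorname{adj}\Theta=\vartheta I$ would give $z^dH^2\subseteq\Theta H^2$. Then $b\in\mathcal M$, a contradiction.

*Decay.* The same identity shows that $\operatorname{ran}\Theta_j$ contains all polynomials of degree less than $j$ which are divisible by $z^d$. So $\ker\Theta_j^*$ consists of polynomials of degree less than $d$.

For $0<|\lambda|<1$, choose a unit vector $v$ with $\|\Theta(\lambda)^*v\|\le|\vartheta(\lambda)|^{1/p}$, and put $y=\sqrt{1-|\lambda|^2}\,(1-\bar\lambda z)^{-1}v$. The adjoint of multiplication by $\Theta$ sends $y$ to a vector of norm $\|\Theta(\lambda)^*v\|$. The terms of $y$ of degree at least $n$ have total norm $|\lambda|^n$. Testing $\Theta_j^*$ on the truncation of $y$ and using (6), we find
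$$s_j\le C\,\frac{|\vartheta(\lambda)|^{1/p}+|\lambda|^j}{|\lambda|^d-|\lambda|^j},\qquad j>d.\tag{7}$$

If $\vartheta$ has a zero $\lambda\neq0$ in the disc, then $s_j$ decays exponentially and we are done. Otherwise $\vartheta$ has a singular factor, with measure $\nu\ne0$. This factor tends radially to zero $\nu$-almost everywhere. Hence $\nu$ is carried by the zero set $\Gamma$ of $\Delta$ on the circle.

On the circle, $\log|\Delta|$ is integrable and $|\Delta|\le C\operatorname{dist}(\cdot,\Gamma)^\alpha$. So $\log\operatorname{dist}(\cdot,\Gamma)$ is integrable. Normalize the circle to have length 1, and let $\ell_k$ be the total length of the dyadic arcs of length $2^{-k}$ which meet $\Gamma$. It follows that $\sum_k\ell_k<\infty$.

One of these arcs has $\nu$-measure at least $c2^{-k}/\ell_k$. Take $\zeta$ in that arc and $\lambda=(1-2^{-k})\zeta$. The Poisson integral of $\nu$ at $\lambda$ is at least $c/\ell_k$. For large $k$, (7) therefore gives
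$$\bar s_{4^k}\le C\big(e^{-c/\ell_k}+e^{-2^k}\big),\qquad\text{so that}\qquad\frac1{\log(2/\bar s_{4^k})}\le C(\ell_k+2^{-k}).$$
Cauchy condensation completes the proof of (i).

(ii) Put $\lambda_k=\log(2/\bar a_{2^k})>1$. This sequence is non-decreasing, and $\sum_k1/\lambda_k<\infty$. Define
$$d_0=0,\qquad d_{k+1}=\min(d_k+1,\lfloor\log_2\lambda_{k+1}\rfloor).$$
Then $d_{k+1}-d_k\in\{0,1\}$, $d_k\to\infty$ and $2^{d_k}\le\lambda_k$. For each $k\ge1$, either $d_k=d_{k-1}+1$ or $2^{-d_k}\le2/\lambda_k$. Hence $\sum_k2^{-d_k}<\infty$.

Construct generations of closed dyadic arcs, starting with the whole circle. To pass from generation $k$ to generation $k+1$, keep both halves of every arc if $d_{k+1}=d_k$, and only the first half otherwise. The resulting sets decrease to a closed set $\Gamma$ of length zero.

Let $\nu$ be a weak limit point of the uniform probability measures on these sets. It is carried by $\Gamma$. Every arc of generation $k$ has $\nu$-measure at least $2^{d_k-k}$, and every arc of length $2^{-k}$ has $\nu$-measure at most $3\cdot2^{d_k-k}$. Put
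$$h(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta),\qquad\rho_k=1-2^{-k}.$$
Splitting the Poisson integral over concentric arcs of lengths $2^{-i}$, $i\le k$, and using the maximum principle, we get
$$0<\operatorname{Re}h(z)\le C\sum_{i\le k}2^{i-k}2^{d_i}\le C\lambda_k,\qquad|z|\le\rho_k.\tag{8}$$
Integrating over a single arc of generation $k$ gives, with an absolute constant $c$,
$$\operatorname{Re}h(\rho_kz)\ge c2^{d_k},\qquad|z|<1,\ \operatorname{dist}(z,\Gamma)\le2^{-k}.\tag{9}$$

For $M>0$, define
$$\phi(z)=\exp\Big(-\epsilon h(z)-M\sum_{l\ge l_0}2^{-d_l}h(\rho_lz)\Big),\qquad f(z)=\phi(z)\overline{\phi(\bar z)}.$$
By (8), we can take $\epsilon>0$ small and $l_0$ large, depending on $M$, so that $|f|\ge e^{-\lambda_k}$ on $|z|\le\rho_k$ for all $k$.

The function $f$ is bounded and has real Taylor coefficients. Let $B$ be the lower triangular Toeplitz operator with symbol $f$. Since the non-constant inner function $e^{-\epsilon h}$ divides $f$, we have $\ker B^*\ne\{0\}$.

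The matrix $B_j^{-1}$ is the Toeplitz section with symbol $1/f$. Let $2^k\le j<2^{k+1}$, with $k\ge1$. Conjugation by $\operatorname{diag}(\rho_k^t)$ gives
$$\|B_j^{-1}\|\le\rho_k^{-j}\max_{|z|=\rho_k}|1/f(z)|\le16e^{\lambda_k}\le32/a_j.\tag{10}$$
So Lemma 2.2 produces a stationary system with a gap and with $s_j\ge a_j$.

It remains to choose $M$. Write $\delta=\operatorname{dist}(z,\Gamma)$. By (9), $|\phi(z)|\le C\delta^{cM}$, with $c$ absolute. For $|\zeta|=1$ we have $|\zeta-z|\le2|\zeta-\rho_lz|$, so the $p$th derivative of the exponent of $\phi$ is $O(\delta^{-p-1})$. Hence $|\phi^{(p)}(z)|\le C\delta^{cM-2p}$.

Take an integer $p\ge\alpha+1$, and $M\ge2p/c$. Then $f^{(p)}$ is bounded, so the Taylor coefficients of $f$ are $O(n^{-p})$. Summing their tails gives $m_B(n)=O(n^{-\alpha})$. QED

Thus, in the class of Theorem 2.9, a lower bound of order $j^{-\log\log j}$ excludes a gap, while one of order $j^{-(\log\log j)^{1+\epsilon}}$ does not.

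Theorem 2.7(i) has three hypotheses: surjectivity, fading memory and closedness. We finish this section by showing that no two of them yield any admissible rate of decay.

**Theorem 2.10** *Let $(a_j)$ be a test sequence with $a_j\to0$. In each of the following classes, there is a system with a gap and with $s_j\ge a_j$ for all $j$:*

*(i) $A$ is onto and has fading memory;*

*(ii) $A$ is onto, $K+N$ is closed, and the system is stationary;*

*(iii) $A$ is staircase and $K+N$ is closed.*

**Proof** (i) Take $\omega_0=1$ and $\omega_n=\bar a_n^{1/2}$ for $n\ge1$. Then $\bar a_{n_k}\le\Lambda_{n_k}^{-2}\le16^{-k}$. Apply Lemma 2.3 and Theorem 2.5(ii).

(ii) We use a slowly decaying singular inner function, as in [11]. In the proof of Theorem 2.9(ii), the construction of $\nu$ and estimate (8) require only $\lambda_k\to\infty$. Take $\phi=e^{-\epsilon h}$, with $\epsilon$ small. Then (10) still holds, and $f$ is a non-constant inner function. So $B$ is an isometry which is not onto, and Lemma 2.2 applies.

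(iii) Choose $0<g_t\le1$ with $g_1=1$, $\sum_tg_t^2=\infty$ and $\sum_{t\le j}g_t^2\le\bar a_j^{\,-2}$. For instance, take $g_t=1$ on a sufficiently sparse infinite set containing 1, and $g_t=2^{-t}$ elsewhere. Let $H=G=\ell^2$, $K=\{x:x_1=0\}$, and
$$(Ax)_1=0,\qquad(Ax)_t=g_{t-1}x_t-g_tx_{t-1},\quad t\ge2.$$
Then $N_j=\mathbb R(g_1,\dots,g_j,0,\dots)\oplus H_j^\perp$ and $N=\{0\}$. Thus $K+N$ is closed and $P(N_j)=K^\perp\ne P(N)$. By (1), $s_j=(\sum_{t\le j}g_t^2)^{-1/2}\ge a_j$. QED

## 3 An Application

We now return to the optimization problem of [13]. Let $Q=\oplus_tQ_t$ be a bounded, self-adjoint, positive semi-definite operator on $H$, and let $K=\ker Q$.

• Assume that $\langle\xi,Q\xi\rangle\ge c\|\xi\|^2$ for all $\xi\in K^\perp$.

For $b\in\operatorname{ran}A$, the infinite horizon problem and its truncations have the values
$$v=\inf_{x\in F}\langle x,Qx\rangle,\qquad v_j=\min_{x\in F_j}\langle D_jx,QD_jx\rangle.$$
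Give $K^\perp$ the inner product $\langle\cdot,Q\,\cdot\rangle$. Let $\xi^*$ and $\xi_j$ be the minimum norm elements of $\overline{P(F)}$ and $P(F_j)$. Then $v=\langle\xi^*,Q\xi^*\rangle$. Since $D_j(F_j)\subseteq F_j$, we also have $v_j=\langle\xi_j,Q\xi_j\rangle$. The optimal solutions of the infinite horizon problem form the set $F\cap P^{-1}(\xi^*)$, which is non-empty if $K+N$ is closed.

**Lemma 3.1** *If there is no gap, then $\xi_j\to\xi^*$ and $v_j\to v$ for every $b\in\operatorname{ran}A$. If there is a gap, then for some $b$ an optimal solution exists and $v_j=0<v$ for all $j$.*

**Proof** By [15], $\xi_j$ converges to the minimum norm element of $\cap_jP(F_j)$. This proves the first assertion.

If there is a gap, choose a non-zero $z\in\cap_jP(N_j)$ which is orthogonal to $P(N)$ in the new inner product, and let $b=Az$. Then $0\in P(F_j)$ for all $j$, while $\xi^*=z\in F$. QED

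**Theorem 3.2** *Suppose $A$ is onto and one of the following holds:*

*(i) $A$ has memory $\omega$, and $\sum_j\bar s_j^{\,2}(\Lambda_j^2-\Lambda_{j-1}^2)=\infty$;*

*(ii) $A$ has fading memory, $K+N$ is closed, and $\limsup_js_j^{1/j}=1$;*

*(iii) the system is stationary, $m_A(n)=O(n^{-\alpha})$ with $\alpha>0$, and $\sum_j1/(j\log(2/\bar s_j))=\infty$.*

*Then $\xi_j\to\xi^*$ and $v_j\to v$ for every $b\in G$.*

*Conversely, suppose a test sequence fails the angle condition in one of these cases. Then some problem with $A$ onto and $Q=P$ satisfies the other hypotheses of that case, has an optimal solution, and satisfies $s_j\ge a_j$ and $v_j=0<v$ for all $j$.*

**Proof** Combine Lemma 3.1 with Theorems 2.5, 2.7 and 2.9. QED

In particular, consider the control problem with square summable states $x_t$ and controls $u_t$, stage costs as above, and dynamics
$$x_t=\Phi_tx_{t-1}+\Psi_tu_t+b_t,\qquad x_0=0,$$
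where the matrices $\Phi_t,\Psi_t$ are uniformly bounded. Call it *stabilizable* if some uniformly bounded feedback $u_t=L_tx_{t-1}$ makes the unforced dynamics uniformly exponentially stable.

**Corollary 3.3** *For a stabilizable problem, $\xi_j\to\xi^*$ and $v_j\to v$ for every square summable $b$, provided that*
$$\sum_jj\,\sup_{i\ge j}\big(1-c(K,N_i)\big)=\infty.$$
*If $K+N$ is closed, it suffices that $\limsup_j(1-c(K,N_j))^{1/j}=1$.*

**Proof** The constraint operator is staircase, and the feedback shows that it is onto. Also $s_j^2/2\le1-c(K,N_j)\le s_j^2$. Apply Theorem 3.2. QED

**Remark 3.4** Both conditions remain sharp within this class of control problems. For the first, take the bidiagonal operator $B$ of Theorem 2.5(ii) with $\omega=(1,0,0,\dots)$. For the second, take the Toeplitz operator $B$ with symbol $q-z$, where $0<q<1$. It has closed range, $\ker B^*\ne\{0\}$ and $\|B_j^{-1}\|=O(q^{-j})$.

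Use the state $(w_t,p_t)$, a scalar control $u_t$, the cost $\sum_tp_t^2$, and the unforced dynamics
$$w_t=u_t,\qquad p_t=\tau(B_{tt}u_t+B_{t,t-1}w_{t-1}).$$
The zero feedback is stabilizing. As in Lemma 2.2, there is a gap, and $K+N$ is closed if $B$ has closed range. By (1), $s_j=\sigma_j/\sqrt{2+\sigma_j^2}$, where $\sigma_j=\tau/\|B_j^{-1}\|$. Hence $s_j\ge a_j$ for all $j$ when $\tau$ is large.
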